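# Conditioning a Normalizing Flow Finds a Minimum Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a normalizing flow and the values of some of its output coordinates, one would like to sample the remaining ones. Whang, Lindgren and Dimakis proved that for flows with additive coupling layers this is impossible in polynomial time unless $RP=NP$, even with total variation error $1-1/\mathrm{poly}(d)$. We give a simpler proof. A one-line ReLU network bounds the size of a vertex cover at every input and equals the optimal size on a whole unit cube. A single inequality then shows that a conditional sample reveals a minimum vertex cover. The network has one hidden layer instead of three, and this depth is optimal.

## 1. Introduction

This paper concerns the cost of using a normalizing flow as a prior in an inverse problem. The most basic such problem is inpainting: a flow generates a pair $(x,y)$, we see $y=y^*$, and we want a sample from

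$$p(x\mid y=y^*).$$

Whang et al. (2021) showed that this task is intractable, by a reduction from 3-SAT. They build a network with three hidden layers that recognizes inputs very close to a satisfying assignment. It applies a narrow bump function to each variable, applies it again to each satisfying pattern of each clause, and ends with an AND gate. The output peaks only at isolated points, which have Gaussian measure zero. The analysis must therefore control how a perturbation passes through all three layers, on a neighborhood that shrinks with the number of clauses.

We keep their outer frame, which is one coupling layer conditioned on its last coordinate. Inside it, we make no attempt to recognize solutions or to force the input to be nearly Boolean. *Every* real vector encodes a vertex cover, and the network only has to bound the size of that cover.

**Our contributions:**

- We prove the hardness theorem of Whang et al., for both exact and approximate sampling, with no Boolean gadgets, tolerance parameter or perturbation analysis. The only outside result used is the NP-completeness of Vertex Cover.
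- The same proof lowers the depth of the hard instances to one hidden layer. It also applies when the observation is smoothed with Gaussian noise.

## 2. Background

### 2.1 Normalizing Flows

A flow model is the law of $f(\xi)$, where $\xi\sim\mathcal N(0,I_d)$ and $f:\mathbb R^d\to\mathbb R^d$ is invertible. An *additive coupling layer* (Dinh et al., 2015) splits the coordinates into two blocks and acts by

$$(x,z)\mapsto (x,y)=(x,\;z+g(x)).$$

Here $g$ is a ReLU network with rational parameters and an affine output layer, and $\mathrm{ReLU}(t)=\max(t,0)$.

Let $\gamma$ denote the standard Gaussian density in any dimension. The layer has Jacobian determinant $1$, so a flow consisting of this layer alone has the continuous, positive density $\gamma(x)\,\gamma(y-g(x))$. Its conditional density is

$$p(x\mid y=y^*)\;\propto\;\gamma(x)\,e^{-\|y^*-g(x)\|^2/2}.\tag{1}$$

### 2.2 Conditional Samplers

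A *conditional sampler* receives a flow, a subset of its coordinates, and values for them. It returns values for the other coordinates. It has *error* at most $\delta$ if, on every input, its output law $q$ and the true conditional law $\pi$ satisfy

$$d_{\mathrm{TV}}(\pi,q)=\sup_A|\pi(A)-q(A)|\le\delta.$$

Like Whang et al., we treat samples as real vectors. Our reduction reads only their signs, and Appendix B covers finite precision.

## 3. Hardness of Conditional Sampling

The following statement contains Theorem 1 of Whang et al. (2021) and their corollary on approximate sampling. It is proved in Appendix A.

**Theorem 1.** *Fix an integer $c\ge0$. If flows with additive coupling layers admit a polynomial-time conditional sampler with error at most $1-d^{-c}$ in dimension $d$, then $RP=NP$.*

*This holds even if the sampler only handles flows with one coupling layer, whose network has one hidden layer and integer parameters of magnitude $O(d)$, conditioned on the last coordinate being $0$.*

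Exact sampling is the case $c=0$. For a graph with vertices $1,\dots,n$ and edge set $E$, the hard flow is

$$y=z+5n\Big(\sum_{i=1}^n\big[\mathrm{ReLU}(x_i+1)-\mathrm{ReLU}(x_i)\big]+\sum_{ij\in E}\mathrm{ReLU}(1-x_i-x_j)\Big).$$

Think of vertex $i$ as chosen when $x_i\ge0$. The first sum charges for chosen vertices, and the second charges for edges that they miss. Observing $y=0$ pushes the total charge toward its minimum.

The theorem carries over to larger architectures. Hidden activations are nonnegative, so extra ReLU layers can pass them on unchanged, and extra coupling layers can have $g=0$. On the other hand, the hidden layer cannot be removed. Without it the flow is affine, and each conditional is a Gaussian whose parameters are found by linear algebra.

## 4. Approximate Conditioning

The inference method of Whang et al. conditions on a smoothed observation $\tilde y=y+\sigma\eta$, where $\eta$ is an independent standard Gaussian. In the worst case this problem is also hard.

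**Corollary 2.** *For each fixed $\sigma>0$, Theorem 1 remains true when the condition $y=0$ is replaced by $\tilde y=0$.*

The noise only widens the Gaussian factor in (1), and rescaling the network compensates for this (see Appendix B).

## 5. Related Work

**Hardness of conditional inference.** The closest work is Whang et al. (2021), which contains the only earlier proof of the theorem that we know. The coupling layer with a large scalar output, the use of Bayes' rule, and the repetition of an approximate sampler all come from there. Analogous results for Bayesian networks are due to Cooper (1990) and Dagum and Luby (1993). For diffusion models, Gupta et al. (2024) derive hardness of posterior sampling from one-way functions, and Moitra et al. (2026) reduce Partition to sampling under a quadratic tilt. Making optimal solutions outweigh all others is a standard way to prove that sampling is hard; see Jerrum et al. (1986).

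**Hard problems encoded in ReLU networks.** Lei et al. (2019) and Keles and Hegde (2023) prove that inverting a ReLU generator is hard, the latter using Vertex Cover among other problems. Manurangsi and Reichman (2018) recover a set cover by thresholding real weights, in a hardness proof for training.

The networks nearest to ours come from verification. Sälzer and Lange (2021) encode 3-SAT in one hidden layer, with two units per variable and one per clause, and our network has the same layout. A recent preprint (arXiv:2612.42414) encodes Vertex Cover in one hidden layer, with separate outputs for integrality, size and edges. Charging a penalty for uncovered edges is also standard (see Lucas, 2014).

Both verification reductions confine the input to a box and force it to be Boolean. A Gaussian input is unbounded and almost never Boolean. Our network is suited to this setting because its lower bound holds on all of $\mathbb R^n$ and is attained on a set of volume at least one.

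## 6. Conclusion

The hardness of conditioning a flow follows from a network that bounds a vertex cover everywhere and is tight on a cube. As in the original proof, the result is a worst-case one, and the observation lies far in the tail of the model. It makes no claim about typical observations from trained flows.

## A. Proof of the Hardness Result

### A.1 Preliminaries

Let $G$ be a graph with vertices $1,\dots,n$ and edge set $E$. A *vertex cover* is a set of vertices that meets every edge. Write $\tau$ for the smallest size of a vertex cover. Given $G$ and $k$, deciding whether $\tau\le k$ is NP-complete (Karp, 1972).

Since $RP\subseteq NP$, it suffices to put this problem in $RP$. That is, we need a randomized polynomial-time algorithm that never accepts when $\tau>k$ and accepts with probability at least $1/2$ when $\tau\le k$.

### A.2 Design of the Coupling Network

The ramp $r(t)=\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$ is nonnegative. It equals $0$ for $t\le-1$ and $1$ for $t\ge0$. Define

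$$h(x)=\sum_{i=1}^n r(x_i)+\sum_{ij\in E}\mathrm{ReLU}(1-x_i-x_j).$$

This is a network with one hidden layer of $2n+|E|$ units.

Every $x\in\mathbb R^n$ gives a vertex cover $C(x)$: take all vertices $i$ with $x_i\ge0$, and add the lower-numbered endpoint of each edge that they miss. We have

$$|C(x)|\le h(x)\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$

Indeed, all terms of $h$ are nonnegative, each vertex with $x_i\ge0$ contributes $1$, and each missed edge has $x_i,x_j<0$ and so contributes at least $1$.

Next fix a minimum vertex cover $S$. Let $Q$ be the unit cube on which $x_i\in[3,4]$ for $i\in S$ and $x_i\in[-2,-1]$ for $i\notin S$. Then

$$h(x)=\tau\qquad\text{for all }x\in Q.\tag{3}$$

Indeed, the first sum equals $|S|$. The second vanishes because every edge has an endpoint in $S$, so that $x_i+x_j\ge3-2=1$.

### A.3 Generating Minimum Covers from the Conditional Distribution

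Set $M=5n$ and take the flow $(x,z)\mapsto(x,\,z+Mh(x))$ in dimension $d=n+1$. It has the form required in Theorem 1 and can be built from $G$ in polynomial time. By (1), the law $\pi$ of $x$ given $y=0$ has density proportional to $\gamma(x)e^{-M^2h(x)^2/2}$.

Let $B$ be the set of $x$ for which $C(x)$ is not a minimum cover. By (2), $h\ge\tau+1$ on $B$. By (3), $h=\tau$ on $Q$. Moreover $Q$ has Gaussian measure at least $e^{-9n}$, since the one-dimensional density on $[-4,4]$ is at least $e^{-8}/\sqrt{2\pi}>e^{-9}$. Hence

$$\pi(B)\;\le\;\frac{\int_B\gamma(x)\, e^{-M^2h(x)^2/2}\,dx}{\int_Q\gamma(x)\, e^{-M^2h(x)^2/2}\,dx}\;\le\;\frac{e^{-M^2(\tau+1)^2/2}}{e^{-9n}\,e^{-M^2\tau^2/2}}\;\le\; e^{9n-M^2/2}\;\le\; e^{-3n^2}.\tag{4}$$

### A.4 Hardness of Exact and Approximate Sampling

Given $G$ and $k$, run the sampler $2d^c$ times independently on this flow with the observation $y=0$. Accept if some output $x$ has $|C(x)|\le k$. This takes polynomial time.

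If $\tau>k$, the algorithm never accepts, because $C(x)$ is always a vertex cover.

If $\tau\le k$, it accepts whenever some output lies outside $B$. By (4) and the error bound, each run produces such an output with probability at least

$$\big(1-e^{-3n^2}\big)-\big(1-d^{-c}\big)\;\ge\;\tfrac12d^{-c},$$

provided $n$ exceeds a constant depending only on $c$. Smaller graphs are solved by exhaustive search. All $2d^c$ runs fail with probability at most $(1-\frac12d^{-c})^{2d^c}\le e^{-1}<\frac12$. Thus Vertex Cover is in $RP$, and Theorem 1 follows. ∎

## B. Further Details

### B.1 Proof of Corollary 2

Given $x$, the smoothed observation $\tilde y$ is Gaussian with mean $Mh(x)$ and variance $1+\sigma^2$. The law of $x$ given $\tilde y=0$ is therefore $\pi$ with $M^2$ replaced by $M^2/(1+\sigma^2)$. Choose $M=5n\lceil1+\sigma\rceil$. Then $M^2/(1+\sigma^2)\ge25n^2$, so the bound (4) still holds and Appendix A.4 applies unchanged. ∎

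### B.2 Finite Precision

Suppose the sampler's error is measured against a rounded version $x'$ of $x\sim\pi$. If the rounding keeps the sign bits, nothing changes, since $C(x)$ depends only on them.

The proof also works for any rounding with $\|x'-x\|_\infty<1/4$, such as truncation to two binary places. The count behind (2) did not use the terms $r(x_i)$ with $x_i<0$. A coordinate in $[-\frac12,0)$ therefore forces $h(x)\ge\tau+\frac12$. So whenever $h(x)<\tau+\frac12$, the cover $C(x)$ is minimum, and it can be computed from $x'$ because $x_i\ge0$ exactly when $x_i'>-\frac14$.

The estimate in (4), with $\tau+\frac12$ in place of $\tau+1$, gives

$$\pi\big(h\ge\tau+\tfrac12\big)\le e^{9n-25n^2/8}.$$

This bound can replace $e^{-3n^2}$ in Appendix A.4.
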